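\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Power--Delay--Memory Law of Policy Reuse\\ for Wireless Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy reuse adapts a wireless scheduler to a new scenario by mixing stored policies. Existing guarantees concern the convergence of the mixing weights and leave open how good the best mixture can be. We answer this question for delay-constrained power control. Consider $K$ users, a backlog budget $D$, and a regular $K$-dimensional family of traffic and channel scenarios. The best pool of $N$ policies exceeds the minimum power for stability, in its worst scenario, by $\Theta(D^{-2}+D^{-1}N^{-1/K})$. The lower bound allows arbitrary policies and any switching rule that knows the scenario and the whole past. The upper bound is attained by an $N$-state scheduler that does not know the scenario. For $1\ll N\ll D^K$ we also find the exact constant when the budget may rarely be exceeded, and the constant within a factor $e$ when it applies only on average. The law contains the Berry--Gallager square-root law as its large-pool limit. At $N=1$ it shows that no rule based only on the current queues and channel improves the order of the drift-plus-penalty tradeoff. It also separates two ways of fusing knowledge: reaching the square-root law takes $\Theta(D^K)$ source policies if their actions are mixed, while $K+1$ suffice on a simplex of scenarios if their prices are averaged.
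\end{abstract}
\begin{IEEEkeywords}
Policy reuse, power--delay tradeoff, finite-memory scheduling, drift-plus-penalty, wireless resource allocation.
\end{IEEEkeywords}

\section{Introduction}
A base station saves power by holding data until transmission is cheap, and delay limits restrict how much it may hold. Its decisions can draw on the current channel state information (CSI), the current queue state information (QSI), and whatever it has stored about the deployment. Traffic and fading statistics differ between deployments, and stored knowledge is expensive to acquire. A designer therefore needs to know how much power a given amount of knowledge saves.

Rule-based methods store nothing. Drift-plus-penalty \cite{neelybook} looks only at CSI and QSI. With average backlog $D$, it comes within $O(1/D)$ of the minimum power for stability. Better tradeoffs are possible. Berry and Gallager \cite{berry} proved a lower bound of order $1/D^2$ for one link. Neely \cite{neely07} extended it to several users and attained it up to logarithmic factors, as did Huang and Neely \cite{huangneely} with a small amount of packet dropping. These schemes use the statistics or maintain auxiliary state. Their converse bounds concern one scenario at a time, so they cannot tell whether such knowledge is needed.

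Policy reuse \cite{fernandez} stores knowledge as a pool of policies, one of which is drawn in each slot. Zaki \emph{et al.} \cite{zaki} learn the drawing probabilities by gradient methods and apply them to queues. Liu, Zhou and Wang \cite{fused} combine source policies from related scenarios, domain-knowledge rules and a learnable target policy under long-term constraints. Their Fused-CPRO algorithm is analyzed in terms of Karush--Kuhn--Tucker points and tested on delay-constrained multi-user power control. This leaves a basic design question open. How large must a pool be before its mixtures serve every scenario well, and how much must otherwise be learned?

We resolve this question for queueing systems of the type used in \cite{fused}, under the regularity conditions of Section~\ref{sec:ass}. The contributions are as follows.
\begin{itemize}
\item \textbf{A law for all pool sizes:} The smallest excess power that $N$ policies can guarantee with backlog $D$ is
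\[
\Theta\Big(\frac1{D^2}+\frac1{D\,N^{1/K}}\Big).
\]
The same law holds for schedulers with $N$ memory states. Its case $N=1$ shows that drift-plus-penalty is order-optimal among all CSI--QSI rules. To our knowledge this case is new as well.
\item \textbf{The exact constant:} If $1\ll N\ll D^K$ and the backlog must rarely exceed $D$, the excess power is $(\Gamma+o(1))/(DN^{1/K})$. The constant $\Gamma$ is an explicit integral of the covariance of the queue increments. Selecting one policy per scenario attains it, so optimizing real-valued reuse probabilities gains nothing at first order.
\item \textbf{A separation between fusion architectures:} Mixing actions needs $\Theta(D^K)$ sources to reach excess power $O(D^{-2})$. Averaging prices reaches it on a simplex of scenarios with $K+1$ sources.
\end{itemize}
Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:alg} constructs the schedulers. Section~\ref{sec:analysis} establishes the law, Section~\ref{sec:example} evaluates it in an example, and Section~\ref{sec:concl} concludes. The appendices prove all lemmas in full.

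\section{Policy Reuse Formulation for Delay-Constrained Power Control}
\label{sec:form}
\subsection{Downlink Model}
In slot $t$ the base station observes the CSI $H_t$ and chooses an action $a_t$ from a compact metric space. It spends power $P_t=p(a_t,H_t)\in[0,\bar r]$ and offers service $R_t=r(a_t,H_t)\in[0,\bar r]^K$. The functions $p,r$ are continuous in the action and measurable in the CSI. No convexity is required, so the action may include precoding parameters. Then data $A_t\in[0,\bar r]^K$ arrive, and
\begin{equation}\label{eq:queue}
Q_{t+1}=[Q_t+A_t-R_t]^+=Q_t+Y_t+U_t,\qquad Q_0=0.
\end{equation}
Here $Y_t=A_t-R_t$, and $U_t\ge0$ is the unused service. The sequences $(H_t)$ and $(A_t)$ are i.i.d.\ and independent of each other. We write $|\cdot|$ for the Euclidean norm and
$\overline{X}=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E X_t$.

\subsection{Prices and Scenarios}
For a \emph{price vector} $\mu\in\mathbb R^K$, let
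\[
G(\mu,H)=\max_a\{\mu^Tr(a,H)-p(a,H)\}.
\]
Fix a measurable maximizer $a_\mu(H)$ and denote its service vector by $r_\mu(H)$.

A \emph{scenario} consists of a channel law and an arrival law. We index it by the price $s$ at which mean service equals mean arrivals. The index ranges over a compact convex set $\cM\subset(0,\infty)^K$ with nonempty interior. Scenario $s$ has channel law $F_s$, expectation $\E_s$ and mean arrival vector $\lambda_s$. Define
\[
g_s(\mu)=\E_sG(\mu,H),\qquad P^*(s)=s^T\lambda_s-g_s(s),\qquad \Sig_s=\operatorname{Cov}_s\big(A-r_s(H)\big).
\]
The \emph{gap} of an action is $\gamma_s(a,H)=G(s,H)-s^Tr(a,H)+p(a,H)\ge0$. We have $\E_sP_t-P^*(s)=\E_s\gamma_s(a_t,H_t)-s^T\E_sY_t$. Summing and using \eqref{eq:queue} gives
\begin{equation}\label{eq:identity}
\frac1T\sum_{t<T}\E_sP_t-P^*(s)=\frac1T\sum_{t<T}\E_s\big[\gamma_s(a_t,H_t)+s^TU_t\big]-\frac{s^T\E_sQ_T}{T}.
\end{equation}
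Thus no scheduler with finite average backlog uses less power than $P^*(s)$. We call $\overline P-P^*(s)$ the \emph{excess power}.

\subsection{Pools, Gates and the Reuse Problem}
A \emph{policy} is any Markov kernel $\pi(da\mid q,H)$. A \emph{pool} $\pi_1,\dots,\pi_N$ may depend on the family of scenarios, but not on which scenario occurs. A \emph{gate} chooses an index $n_t$ before $H_t$ is revealed, and the action is drawn from $\pi_{n_t}(\cdot\mid Q_t,H_t)$. The gate may randomize and may use $s$, $t$, $Q_t$ and the entire past. Three cases are included.
\begin{itemize}
\item Drawing $n_t$ independently from reuse probabilities $\boldsymbol\rho(s)$, optimized for the scenario, gives the mixed policy of \cite{fused} with frozen components.
\item A target policy that is tuned to the scenario and stored in $b$ bits adds at most $2^b$ members to the pool.
\item A time-invariant scheduler with $N$ internal states is a pool whose gate is the state update. Its actions may depend arbitrarily on the current CSI and QSI.
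\end{itemize}
A pool \emph{serves $s$ at level $(\eps,D,\eta)$} if some gate achieves, in scenario $s$,
\begin{equation}\label{eq:serve}
\overline P-P^*(s)\le\eps,\qquad \max_k\overline{Q_k}\le D,\qquad \overline{\mathbf 1\{Q\notin[0,D]^K\}}\le\eta .
\end{equation}
Here $\eps,D>0$ and $\eta\in(0,1]$. For $\eta=1$ the last condition is void, and by Little's law the second is an average-delay constraint. Our object of study is
\[
\cE_\eta(D,N)=\inf\{\eps>0:\text{ some pool of $N$ policies serves every $s\in\cM$ at level }(\eps,D,\eta)\}.
\]

\section{Price-Based Reuse Algorithms}
\label{sec:alg}
Our constructions use \emph{price rules}, which play $a_{\mu(q)}(H)$ for some map $\mu(q)$. To avoid serving an empty queue, they lower its price by the barrier
\begin{equation}\label{eq:barrier}
b(x)=\Big[\frac{\kappa}{x+q_0}-\frac{\kappa}{\alpha^{-1/2}+q_0}\Big]^+,\qquad q_0=\kappa/b_0 .
\end{equation}
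Here $b_0\ge1$ and $\kappa\ge2\bar rb_0$ are constants, and $\alpha$ is small. Scalar functions act on vectors coordinatewise.

\subsection{A Grid Pool and a Self-Tuning Gate}
Choose $\bar s\ge1$ with $\cM\subset[0,\bar s]^K$. For a constant $C_1\ge1$, set
\begin{equation}\label{eq:param}
J=\min\{\lfloor N^{1/K}\rfloor,\lfloor D/C_1\rfloor\},\quad \ell=\bar s/J,\quad \alpha=16\ell/D,\quad b_0=2\bar s+2 .
\end{equation}
The pool has one rule for each \emph{offset} $\hat s$ in the grid $\{\ell/2,3\ell/2,\dots,\bar s-\ell/2\}^K$:
\begin{equation}\label{eq:grid}
\mu(q)=\hat s+y(q),\qquad y(x)=\alpha(x-D/2)-b(x).
\end{equation}
It has $J^K\le N$ members. Algorithm~\ref{alg} switches among them without knowing $s$. It uses a small constant gain $\vartheta$, and its only memory is the offset.

\begin{algorithm}
\caption{Self-Tuning Reuse of the Grid Pool}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\hat s$ at any grid point.
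\FOR{$t=0,1,\dots$}
\STATE Compute $y_k=y(Q_{t,k})$ and $z_k=\min\{|y_k|,1\}\mathbf 1\{|y_k|\ge2\ell\}$ for all $k$.
\STATE Play $a_\mu(H_t)$ with $\mu_k=\hat s_k+y_k$.
\STATE For each $k$, with probability $\vartheta\alpha z_k/\ell$, add $\ell\operatorname{sign}(y_k)$ to $\hat s_k$, unless this leaves the grid.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Covariance-Matched Rules}
The optimal constant requires a matrix slope $\bS\succ0$. With $b_0=8$, define
\begin{equation}\label{eq:matched}
\mu(q)=\hat s+\arg\max_{|v|\le2}\{v^Tq-\tfrac12v^T\bS^{-1}v\}-b(q).
\end{equation}
In its operating region this rule is simply $\hat s+\bS q$. We will take $\bS$ approximately proportional to $\Sig_s^{-1}$.

\subsection{Price Fusion}
Given source price maps $\mu^{(n)}$ and weights $\rho_n$, \emph{price fusion} uses the single price rule $\sum_n\rho_n\mu^{(n)}(q)$. Its action generally differs from that of every source, so it is not a gate over the sources.

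\subsection{Relation to Prior Queue Control and Finite-Memory Results}
Drift-plus-penalty is the price rule $\mu(q)=q/V$. The observations that the backlog encodes the optimal price, and that an offset can replace much of it, are due to Huang and Neely \cite{huangneely}. Learned offsets appear in \cite{huanglearn}. We determine how finely the offset must be stored, and prove that no other design does better.

Memory tradeoffs are known for load balancing \cite{gamarnik} and for throughput under noisy observations \cite{xuzhong}. Two other results are close in spirit. Leighton and Rivest \cite{leighton} show that the best $n$-state estimator of a coin's bias has squared error of order $1/n$. Arun \emph{et al.} \cite{arun} use a pigeonhole argument on delay ranges to prove starvation in congestion control. In our problem the queue is itself a real-valued memory, and we must determine how much information it can hold at a given power cost.

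\section{Performance Analysis}
\label{sec:analysis}
\subsection{Key Assumptions and New Technical Challenges}
\label{sec:ass}
\begin{assumption}[Regularity of the Scenario Family]\label{ass}~
\begin{enumerate}
\item \textbf{Curved dual:} For some $\delta>0$, each $g_s$ is $C^2$ on the closed $\delta$-neighborhood of $\cM$. There $\nabla^2g_s(\mu)$ is positive definite and jointly continuous in $(s,\mu)$. Moreover, $\nabla g_s(s)=\lambda_s$. We write $\bB_s=\nabla^2g_s(s)$.
\item \textbf{Related channels:} $F_s\le e^{C|s-s'|}F_{s'}$ as measures, for all $s,s'\in\cM$.
\item \textbf{Diffuse arrivals:} The sum of $j\ge1$ arrival vectors has a density $f_{s,j}$ with $\int|f_{s,j}(x+z)-f_{s,j}(x)|\,dx\le C|z|/\sqrt j$ for all $z$. The matrix $\Sig_s$ is positive definite and continuous in $s$.
\end{enumerate}
\end{assumption}
This assumption is in force throughout. The letters $c,C$ denote positive constants that depend only on the model and may change between lines. All $o(\cdot)$ terms are uniform in the scenario, the pool and the gate.

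Part 1 places us in the strictly curved regime of the square-root law. Part 2 says that one channel sample does not identify the scenario. It holds trivially if only the traffic varies. Section~\ref{sec:example} verifies all three parts for a zero-forcing downlink.

The converse is a packing argument. At excess power $\eps$, one pair (policy, backlog) suits a volume of about $\eps^{K/2}$ of scenarios. Each scenario spreads its backlog over a volume of about $\eps^{-K/2}$. The available volume is $ND^K$, which suggests $ND^K\gtrsim\eps^{-K}$. Two difficulties arise.
\begin{itemize}
\item \textbf{Arbitrary policies:} A policy might store information in fine details of the backlog. Moment bounds cannot exclude this, so we need an entropy bound.
\item \textbf{Arbitrary drift:} The controlled queues need not be reversible, and the power cost need not be aligned with the noise. The sharp constant must allow for both.
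\end{itemize}

\subsection{Scenario Specificity of Allocation Rules}
An \emph{allocation rule} $\varpi$ is a kernel from CSI to actions, such as $\pi_n(\cdot\mid q,\cdot)$. Its mean gap is $V_s(\varpi)=\E_s\gamma_s(a,H)$ with $a\sim\varpi(\cdot\mid H)$. Put
\[
m_s(\mu)=(\mu-s)^T(\E_sr_\mu(H)-\lambda_s),\qquad \omega(x)=\min\{|x|^2,|x|\}.
\]

\begin{lemma}[Dual Estimates]\label{lem:dual}~
\begin{enumerate}
\item For all $\mu$, we have $c\,\omega(\mu-s)\le m_s(\mu)\le C|\mu-s|^2$ and $V_s(a_\mu)\le m_s(\mu)$. As $\mu\to s$, $V_s(a_\mu)=(\frac12+o(1))m_s(\mu)$.
\item If a rule has mean gap $V$ and mean service $\lambda_s+u$, then $\E_s|r(a,H)-r_s(H)|\le C\sqrt V$. As $V\to0$, $u^T\bB_s^{-1}u\le(2+o(1))V$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One Rule Suits Few Scenarios]\label{lem:few}
As $\tau\to0$, uniformly over allocation rules $\varpi$,
\[
\int_\cM\sqrt{\det\bB_s}\;e^{-V_s(\varpi)/\tau}\,ds\le(1+o(1))(2\pi\tau)^{K/2}.
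\]
\end{lemma}
\emph{Proof sketch.} Both lemmas follow from convexity of $G$ and curvature of $g_s$. Appendix~\ref{app:dual} gives the proofs.

\subsection{Entropy of the Backlog}
Suppose a gate achieves \eqref{eq:serve} with $\eps\le1$. Call a horizon $T\ge\eps^{-2}$ \emph{good} if $\E_s|Q_T|\le\eps^2T$ and the averages over $t<T$ satisfy \eqref{eq:serve} with each right side multiplied by $1+\eps$. Good horizons exist because $\liminf_T\E_s|Q_T|<\infty$.

Fix a good $T$, draw $t$ uniformly from $\{0,\dots,T-1\}$, and drop the time index. Let $\nu$ be the law of $Q$, and let $V=V_s(\pi_n(\cdot\mid Q,\cdot))$. The coordinates of $s$ are bounded away from zero, so \eqref{eq:identity} gives
\begin{equation}\label{eq:budget}
\E V\le\eps(1+C\eps),\qquad \E|U|\le C\eps .
\end{equation}
Write $\mathsf h(f)=-\int f\log f$.

\begin{lemma}[Entropy of the Backlog]\label{lem:entropy}
For every $\theta>0$ there are $\zeta,\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $\nu(\mathcal B)\ge1-\zeta$, then some bounded probability density $f$ on $\mathcal B$ satisfies $f(q)\,dq\le(1+\theta)\nu(dq)$ and
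\[
\mathsf h(f)\ge\frac K2\log\frac{\pi eK}{4\eps}+\log\frac{\det\Sig_s}{\sqrt{\det\bB_s}}-\theta .
\]
\end{lemma}
\emph{Proof sketch.} A nearly power-optimal control is too weak to undo the smoothing caused by arrivals. Hence $\nu$ is close to a smooth density. The balance equations bound the Fisher information of its marginals, and a truncated logarithmic Sobolev inequality converts these bounds into entropy. Appendix~\ref{app:entropy} gives the proof.

\subsection{Performance of the Price Rules}
\begin{lemma}[Grid Pool]\label{lem:grid}
For suitable constants $\vartheta,\kappa,C_1,D_0$ and all $D\ge D_0$, $N\ge1$ and $s\in\cM$, Algorithm~\ref{alg} achieves $\overline P-P^*(s)\le C\alpha$ and $\max_k\overline{Q_k}\le D$. So does the rule \eqref{eq:grid} with any fixed $\hat s\in\mathbb R^K$ satisfying $\|\hat s-s\|_\infty\le\ell/2$.
\end{lemma}

\begin{lemma}[Matched Rules]\label{lem:matched}
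Consider \eqref{eq:matched} with $\alpha\bI\preceq\bS\preceq C\alpha\bI$ and a sufficiently large constant $\kappa$. Suppose that $s=\hat s+\bS q^*$ with $|\bS q^*|\le1$. As $\alpha\to0$ and $\sqrt\alpha\min_kq_k^*\to\infty$,
\[
\overline P-P^*(s)\le\tfrac14\tr(\bS\Sig_s)+o(\alpha),\qquad
\overline{\exp\big(c\min\{\alpha|Q-q^*|^2,|Q-q^*|\}\big)}\le C .
\]
\end{lemma}
\emph{Proof sketch.} In both cases $\mu(q)-s$ is the gradient of a Lyapunov function, whose drift contains $-m_s(\mu)$. Appendix~\ref{app:ach} controls the remaining terms.

\subsection{The Power--Delay--Memory Law}
\begin{theorem}[Coverage of a Pool]\label{thm:cover}
For every $\theta>0$ there are $\eps_0,\eta_0>0$ such that the following holds for $\eps\le\eps_0$ and all $D,N,\eta$. The scenarios that a pool of $N$ policies serves at level $(\eps,D,\eta)$ lie in a Borel set $\mathcal S$ with
\[
\int_{\mathcal S}\det\Sig_s\,ds\le(1+\theta)\,N\Big(\frac{4\chi\eps D}{K}\Big)^K .
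\]
Here $\chi=e$ in general, and $\chi=1$ if $\eta\le\eta_0$. If any scenario is served, then $\eps\ge cD^{-2}$.
\end{theorem}
\begin{IEEEproof}
It suffices to obtain the factor $e^{C\theta}$ for $\eps_0\le\theta\le1$. Take $\zeta$ from Lemma~\ref{lem:entropy} and put $\eta_0=\zeta/2$. For $\chi=e$, let $\mathcal B=[0,\infty)^K$ and $w(q)=\exp(-\sum_kq_k/D)$. For $\chi=1$, let $\mathcal B=[0,D]^K$ and $w=1$. In both cases $\int_{\mathcal B}w=D^K$. With $\tau=2\eps/K$, define
\[
Z_s=\sum_{n=1}^N\int_{\mathcal B}w(q)\exp\big(-V_s(\pi_n(\cdot\mid q,\cdot))/\tau\big)\,dq .
\]
This quantity does not depend on the gate. Its integrand is continuous in $s$ and measurable in $q$. By Fubini's theorem and Lemma~\ref{lem:few},
\begin{equation}\label{eq:Zup}
\int_\cM\sqrt{\det\bB_s}\,Z_s\,ds\le e^\theta ND^K(4\pi\eps/K)^{K/2}.
\end{equation}

Let $s$ be served. Then $\nu(\mathcal B)\ge1-\zeta$, and Lemma~\ref{lem:entropy} supplies a density $f$. Put $V_{\min}(q)=\min_nV_s(\pi_n(\cdot\mid q,\cdot))$, so that $0\le V_{\min}(Q)\le V$. Nonnegativity of relative entropy, the bound $f\le(1+\theta)\nu$ and \eqref{eq:budget} give
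\[
\mathsf h(f)\le\log Z_s+\int f\,(V_{\min}/\tau-\log w)\le\log Z_s+\frac K2+K\log\chi+C\theta .
\]
Inserting the lower bound on $\mathsf h(f)$ yields
\begin{equation}\label{eq:Zlow}
\sqrt{\det\bB_s}\,Z_s\ge e^{-C\theta}\chi^{-K}\big(\pi K/(4\eps)\big)^{K/2}\det\Sig_s .
\end{equation}
Let $\mathcal S$ be the set where \eqref{eq:Zlow} holds. Integrating over $\mathcal S$ and comparing with \eqref{eq:Zup} proves the first claim.

The same entropy inequality without $V_{\min}$ gives $\mathsf h(f)\le K\log D+C$. Together with Lemma~\ref{lem:entropy}, this proves $\eps\ge cD^{-2}$.
\end{IEEEproof}

\begin{theorem}[Power--Delay--Memory Law]\label{thm:law}~
\begin{enumerate}
\item For all $D\ge D_0$ and $N\ge1$,
\[
c\Big(\frac1{D^2}+\frac1{DN^{1/K}}\Big)\le\cE_1(D,N)\le C\Big(\frac1{D^2}+\frac1{DN^{1/K}}\Big).
\]
The upper bound is attained by selecting one policy per scenario, and also by Algorithm~\ref{alg}.
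\item Let $N\to\infty$ and $N^{1/K}/D\to0$, and define
\[
\Gamma=\frac K4\Big(\int_\cM\det\Sig_s\,ds\Big)^{1/K}.
\]
Then $\Gamma/e-o(1)\le DN^{1/K}\cE_1(D,N)\le\Gamma+o(1)$. If also $\eta\to0$ and $\eta\ge N^{1/K}/D$, then
\[
\cE_\eta(D,N)=\frac{\Gamma+o(1)}{DN^{1/K}},
\]
and selecting one policy per scenario attains this value.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Suppose a pool serves all of $\cM$ with excess power $\eps$. If $\eps\le\eps_0$, Theorem~\ref{thm:cover} gives $\eps\ge cD^{-2}$ and $\eps\ge(1+\theta)^{-1/K}\Gamma/(\chi DN^{1/K})$. If $\eps>\eps_0$, both inequalities hold once $D$ is large. This proves all the lower bounds. The upper bound in part 1 is Lemma~\ref{lem:grid}, since $\alpha=16\bar s/(JD)$.

For the upper bounds in part 2, fix $\theta\in(0,1/4)$ and set
\[
\eps_1=\frac{(1+\theta)\Gamma}{(1-2\theta)DN^{1/K}} .
\]
Cut $\cM$ by a fine fixed cubic grid into convex pieces $\cM_i$. By continuity there are matrices $\Sig^{(i)}\succ0$ with $\Sig_s\preceq(1+\theta)\Sig^{(i)}$ on $\cM_i$ and
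\[
\sum_i\operatorname{vol}(\cM_i)\det\Sig^{(i)}\le(1+\theta/2)\int_\cM\det\Sig_s\,ds .
\]
Let $\bS_i=(4\eps_1/K)(\Sig^{(i)})^{-1}$. Tile $\mathbb R^K$ by translates $\hat s+\bS_i[\theta D,(1-\theta)D]^K$. For each tile meeting $\cM_i$, add the rule \eqref{eq:matched} with that offset and slope to the pool, taking $\alpha$ to be the least eigenvalue of $\bS_i$.

The tiles have diameter $O(N^{-1/K})\to0$. The pool therefore has size at most
\[
\sum_i\big(\operatorname{vol}(\cM_i)+o(1)\big)\det\Sig^{(i)}\Big(\frac K{4\eps_1(1-2\theta)D}\Big)^K\le\frac{1+\theta/2+o(1)}{(1+\theta)^K}N\le N .
\]
In scenario $s\in\cM_i$, use the rule of a tile containing $s$. Then $q^*\in[\theta D,(1-\theta)D]^K$, $\alpha D\to0$, and $\alpha D^2\asymp D/N^{1/K}\to\infty$. Lemma~\ref{lem:matched} applies and bounds the excess power by $(1+\theta+o(1))\eps_1$.

Its exponential bound gives $\overline{|Q-q^*|}\le C/\sqrt\alpha=o(D)$, so eventually $\overline{Q_k}\le D$. It also bounds the frequency of $\{|Q-q^*|>\theta D\}$ by $C\exp(-c\theta^2D/N^{1/K})$, which is eventually below $N^{1/K}/D$. Letting $\theta\to0$ completes the proof.
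\end{IEEEproof}

\begin{corollary}[Design Consequences]\label{cor}
Let $D$ be large.
\begin{enumerate}
\item \textbf{Domain-knowledge rules:} Any one CSI--QSI policy achieves backlog $D$ and excess power $\eps\le\eps_0$ on scenarios of volume at most $C(\eps D)^K$. Hence excess power $o(1/D)$ is possible only on a vanishing fraction of $\cM$.
\item \textbf{Stored knowledge:} Fix a sufficiently large constant $C_2$. The smallest pool, or number of scheduler states, that guarantees excess power $C_2D^{-2}$ is $\Theta(D^K)$. This is $K\log_2D+O(1)$ bits.
\item \textbf{Price fusion:} If $\cM$ is a simplex, price fusion of $K+1$ source rules, one for each vertex scenario, guarantees backlog $D$ and excess power $O(D^{-2})$ on all of $\cM$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 is Theorem~\ref{thm:cover} with $N=1$, and part 2 follows from Theorem~\ref{thm:law}. For part 3, take $J=\lfloor D/C_1\rfloor$ in \eqref{eq:param} and give vertex $s^{(n)}$ the rule $s^{(n)}+y(q)$. Let $\rho_n$ be the barycentric coordinates of $s$. The fused rule is $s+y(q)$, and Lemma~\ref{lem:grid} applies.
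\end{IEEEproof}

\begin{remark}
These results are consistent with the experiments of \cite{fused}, in which reuse helps early and the weight then moves to the learnable policy. They show that a frozen pool of bounded size cannot replace learning at large $D$. The converse does not cover gates that inspect the current CSI, unless the whole gated system is counted as a finite-state scheduler.
\end{remark}

\section{A Closed-Form Example}
\label{sec:example}
Consider a zero-forcing downlink whose effective gains $H_k>0$ are bounded and have a fixed joint law. User $k$ receives $\log(1+p_kH_k)$ nats at power $p_k\in[0,p_{\max}]$, and $p=\sum_kp_k$. The price allocation is water-filling, so $g$ has a diagonal Hessian with entries
\[
\mu_k^{-1}\Pr\{0<\mu_k-1/H_k<p_{\max}\}.
\]
Assumption~\ref{ass}.1 holds if these entries are positive and continuous near $\cM$ and $\lambda_s=\nabla g(s)$. Assumption~\ref{ass}.2 holds because the channel law is fixed.

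Let the arrivals be independent and uniform on $[0,2\lambda_{s,k}]$. Each coordinate of a sum of $j$ arrivals has a log-concave density with standard deviation $\sigma=\lambda_{s,k}\sqrt{j/3}$. Such a density is unimodal and at most $1/\sigma$, so its total variation is at most $2/\sigma$. Water-filling is continuous in $s$, and Assumption~\ref{ass}.3 follows.

For an explicit value, take $H_k=1$, $p_{\max}>e^2$ and unknown arrival rates in $[1,2]^K$. Then $s_k=e^{\lambda_k}$ and $\Sig_s=\operatorname{diag}(\lambda_k^2/3)$, so
\[
\Gamma=\frac K{12}\int_1^2\lambda^2e^\lambda\,d\lambda=\frac{K(2e^2-e)}{12}\approx1.005\,K .
\]
In the regime of Theorem~\ref{thm:law}.2 with rare overflow, the optimal excess power per user is thus about $1/(DN^{1/K})$. With four users, halving it takes either twice the backlog or sixteen times as many policies.

\section{Conclusion}
\label{sec:concl}
We determined the tradeoff among excess power, backlog and the number of stored policies or memory states. It runs from the drift-plus-penalty tradeoff at $N=1$ to the square-root law at $N\asymp D^K$. Since a pool helps only through $N^{1/K}$, mixing actions transfers little across scenarios when there are many users, while averaging prices avoids this limit. The exact constant under a purely average-delay constraint remains open within the factor $e$. Markovian fading, integer arrivals and polyhedral dual functions lie outside the present analysis.

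\appendices
\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:few}}
\label{app:dual}
\subsection{Dual estimates}
The vector $r_\mu(H)$ is a subgradient of $G(\cdot,H)$ at $\mu$. Hence $\E_sr_\mu=\nabla g_s(\mu)$ near $\cM$. Put $z=\mu-s$ and $d(z)=g_s(s+z)-g_s(s)-z^T\lambda_s\ge0$. The definitions give
\[
m_s(\mu)=d(z)+V_s(a_\mu).
\]
Curvature gives $d(z)\ge c|z|^2$ for $|z|\le\delta$, and convexity extends this to $d(z)\ge c\,\omega(z)$. Taylor's theorem gives $m_s(\mu)=(1+o(1))z^T\bB_sz$ and $d(z)=(\frac12+o(1))z^T\bB_sz$. Bounded rates give $m_s(\mu)\le C|z|$. These facts prove part 1.

For any action and any $z$,
\begin{equation}\label{eq:sub}
z^Tr(a,H)\le\gamma_s(a,H)+G(s+z,H)-G(s,H).
\end{equation}
Let $e_k$ be a coordinate vector. Apply \eqref{eq:sub} to $a$ with $z=\pm xe_k$ and to $a_s(H)$ with the opposite sign. Adding the two inequalities gives
\[
x\,|r_k(a,H)-r_{s,k}(H)|\le\gamma_s(a,H)+G(s+xe_k,H)+G(s-xe_k,H)-2G(s,H).
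\]
For $0<x\le\delta$ the right side has mean at most $V+Cx^2$. Choose $x=\min\{\delta,\sqrt V\}$, or let $x\to0$ if $V=0$. As $V\le C$, this proves the first claim of part 2, and in particular $|u|\le C\sqrt V$. The mean of \eqref{eq:sub} is $V\ge z^Tu-d(z)$. Taking $z=\bB_s^{-1}u$ proves the second claim.\hfill$\blacksquare$

\subsection{One rule suits few scenarios}
Fix $s'\in\cM$ and let $v(s)=\E_{s'}\gamma_s(a,H)$ with $a\sim\varpi$. This function is nonnegative and differs from $g_{s'}$ by an affine function. Assumption~\ref{ass}.2 gives $V_s(\varpi)\ge e^{-C|s-s'|}v(s)$.

Suppose $\nabla^2g_{s'}\succeq\bB$ on a compact convex set $\mathcal C\subset\cM$, and let $s^\circ$ minimize $v$ on $\mathcal C$. First-order optimality and $v(s^\circ)\ge0$ imply
\begin{equation}\label{eq:quad}
V_s(\varpi)\ge\tfrac12e^{-C|s-s'|}(s-s^\circ)^T\bB(s-s^\circ),\qquad s\in\mathcal C.
\end{equation}
First take $\mathcal C=\cM$. This gives a point $s_1\in\cM$ with $V_s(\varpi)\ge c|s-s_1|^2$ on $\cM$. The region $|s-s_1|>\tau^{1/4}$ therefore contributes $o(\tau^{K/2})$ to the integral.

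Next take $s'=s_1$ and $\mathcal C=\{s\in\cM:|s-s_1|\le\tau^{1/4}\}$. On this set \eqref{eq:quad} holds with $\bB=(1-o(1))\bB_{s_1}$, and $\det\bB_s=(1+o(1))\det\bB_{s_1}$. The resulting Gaussian integral is at most $(1+o(1))(2\pi\tau)^{K/2}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:entropy}}
\label{app:entropy}
Fix a small $\zeta$ and let $\eps\le\zeta^2$. In this appendix $o(1)$ refers to $\eps\to0$ with $\zeta$ fixed, and $C$ does not depend on $\zeta$. Write the next backlog as
\[
Q'=Q+W+\Delta+U,\qquad W=A-r_s(H),\qquad\Delta=r_s(H)-R .
\]
The vector $W$ is independent of $(Q,n)$ and has mean zero and covariance $\Sig_s$. Lemma~\ref{lem:dual}.2, Jensen's inequality and \eqref{eq:budget} give $\E|\Delta|\le C\sqrt\eps$.

\subsection{The backlog has no fine structure}
Let $\|\cdot\|$ be the total variation norm, normalized as the $L^1$ norm. The laws of $Q$ and $Q'$ differ by at most $2/T\le2\eps^2$.

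The arrival $A$ is independent of $(Q,H,R)$, and $U_k=[R_k-Q_k-A_k]^+$. Shifting $A_k$ by $\sqrt\eps$ in Assumption~\ref{ass}.3 and applying Markov's inequality gives
\[
\Pr\{U_k>0\}\le\Pr\{U_k>\sqrt\eps\}+C\sqrt\eps\le C\sqrt\eps .
\]
Let $\varsigma_j$ be the law of a sum of $j$ fresh copies of $W$. It inherits the shift bound of Assumption~\ref{ass}.3. The law of $Q+W$ is $\nu*\varsigma_1$. Removing $U$ from $Q'$ and then shifting $A$ by $\Delta$, we get
\[
\|\nu-\nu*\varsigma_1\|\le2\eps^2+2\Pr\{U\ne0\}+C\E|\Delta|\le C\sqrt\eps .
\]
For $j\ge1$, shifting the fresh sum by $\Delta+U$ gives
\[
\|\nu*\varsigma_j-\nu*\varsigma_{j+1}\|\le2\eps^2+C\sqrt{\eps/j}.
\]
Summing up to $j_*=\lceil\zeta^2/\eps\rceil$ yields $\|\nu-\nu*\varsigma_{j_*}\|\le C\zeta$.

Now let $Z$ be an independent vector with $\E|Z|\le C\zeta^2/\sqrt\eps$. Adding $Z$ changes $\nu*\varsigma_{j_*}$ by at most $C\E|Z|/\sqrt{j_*}\le C\zeta$. By the triangle inequality,
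\begin{equation}\label{eq:tv}
\|\operatorname{law}(Q)-\operatorname{law}(Q+Z)\|\le C\zeta .
\end{equation}

\subsection{Fisher information of the marginals}
This step adapts the estimate for invariant measures of diffusions in \cite{bogachev} to discrete time and to a nested sequence of marginals.

Choose $\bM$ with $\bM\Sig_s\bM^T=\bI$ and $\bM^{-T}\bB_s^{-1}\bM^{-1}=\operatorname{diag}(\beta_1,\dots,\beta_K)$, where $C\ge\beta_1\ge\dots\ge\beta_K\ge c$. Let
\[
X^0=\sqrt\eps\,\bM Q,\qquad X=X^0+\zeta^2\Xi,
\]
where $\Xi$ is independent and has i.i.d.\ standard logistic coordinates. By \eqref{eq:tv}, the laws of $X^0$ and $X$ differ by at most $C\zeta$.

Let $\phi_k$ be the density of $X_{1:k}$, with $\phi_0=1$. The first three derivatives of the logistic density are bounded by a multiple of that density. Hence the derivatives of $\log\phi_k$ of orders one to three are bounded by a constant depending only on $\zeta$ and $K$. The same holds for
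\[
F(x)=\E\log\phi_k(x_{1:k}+\zeta^2\Xi_{1:k}).
\]
Put $I_k=\E|\nabla\log\phi_k(X_{1:k})|^2$. Integration by parts gives $\E\tr\nabla^2F(X^0)=-I_k$.

Let $u=\E[R\mid Q,n]-\lambda_s=-\E[\Delta\mid Q,n]$, and define $\tilde u=\eps^{-1/2}\bM u\,\mathbf 1\{V\le\eps^{1/4}\}$. By Lemma~\ref{lem:dual}.2 and \eqref{eq:budget},
\begin{equation}\label{eq:energy}
\sum_k\beta_k\E\tilde u_k^2\le2+o(1),\qquad \E\big[|u|\mathbf 1\{V>\eps^{1/4}\}\big]\le C\eps^{3/4}.
\end{equation}
The quantity $\E[F(\sqrt\eps\bM Q')-F(X^0)]$ telescopes over time. It is $O(\eps^2)$, because $F$ is Lipschitz and $\E|Q_T|\le\eps^2T$.

We also expand this quantity to second order. The first-order term in $W$ has mean zero. The first-order terms in $U$ and in the discarded part of $u$ are $O(\eps^{5/4})$. The second-order terms containing $\Delta$ or $U$, and the remainder, are $O(\eps^{3/2})$. Dividing by $\eps$ leaves
\[
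\tfrac12I_k=-\E\big[\nabla\log\phi_k(X_{1:k})^T\tilde u_{1:k}\big]+o(1)\le\tfrac14I_k+\E|\tilde u_{1:k}|^2+o(1).
\]

Let $\iota_k=\E(\partial_k\log\phi_k(X_{1:k}))^2$. For $i\le k$ we have $\partial_i\log\phi_i=\E[\partial_i\log\phi_k\mid X_{1:i}]$. Jensen's inequality therefore gives
\[
\sum_{i\le k}\iota_i\le I_k\le4\sum_{i\le k}\E\tilde u_i^2+o(1).
\]
Multiply by $\beta_k-\beta_{k+1}\ge0$, with $\beta_{K+1}=0$, and sum over $k$. By \eqref{eq:energy},
\begin{equation}\label{eq:fisher}
\sum_k\beta_k\iota_k\le8+o(1).
\end{equation}

\subsection{A truncated logarithmic Sobolev inequality}
Entropy is not continuous in total variation, so we cannot simply transfer the entropy of $X$ to $X^0$. We truncate the logarithm instead.

For $\sigma>0$, put $a=\frac12\log(2\pi e^2\sigma^2)$ and $\Upsilon(y)=y^2(\log y^2+a)$. The logarithmic Sobolev inequality of Stam and Gross \cite[Thm.~8.14]{lieb} states that, for $\psi\in H^1(\mathbb R)$,
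\[
\int\psi^2\log(\psi^2/\|\psi\|_2^2)+a\|\psi\|_2^2\le2\sigma^2\int(\psi')^2 .
\]
If $\|\psi\|_2\le1$, it implies $\int\Upsilon(\psi)\le2\sigma^2\int(\psi')^2$.

Let $c\le\sigma\le C$. Then $\Upsilon'(y)\le Cy^2$ for all $y\ge0$, and $\log\zeta^2+a\le0$ for small $\zeta$. Considering $y\ge\zeta$ and $y<\zeta$ separately, we obtain
\[
y^2\big(\log\max\{y^2,\zeta^2\}+a\big)\le\Upsilon([y-\zeta]^+)+C\zeta y^2 .
\]
Let $\phi$ be a density on $\mathbb R$ with Fisher information $\iota=4\int((\sqrt\phi)')^2$. Taking $\psi=[\sqrt\phi-\zeta]^+$ gives
\begin{equation}\label{eq:lsi}
\int\phi\log\max\{\phi,\zeta^2\}\le\tfrac12\sigma^2\iota-a+C\zeta .
\end{equation}

Apply \eqref{eq:lsi} to each conditional density $\phi_k/\phi_{k-1}$ with $\sigma_k^2=K\beta_k/8$. The mean of its Fisher information is $\iota_k$. Define
\[
\Psi=\sum_k\log\max\{\phi_k/\phi_{k-1},\zeta^2\},\qquad h_0=\tfrac12\sum_k\log(2\pi e\sigma_k^2).
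\]
By \eqref{eq:fisher}, $\sum_k\sigma_k^2\iota_k/2\le K/2+o(1)$, so $\E\Psi(X)\le-h_0+C\zeta+o(1)$. We also have $\Psi\ge\log\phi_K$ and $\Psi+\Lambda\ge0$, where $\Lambda=2K\log(1/\zeta)$.

Take the minimum of the measures $\operatorname{law}(X^0)$ and $\operatorname{law}(X)$, and restrict it to $\sqrt\eps\bM\mathcal B$. Its mass is at least $1-C\zeta$. Its normalized density $\tilde f$ is therefore dominated by $1+C\zeta$ times each of the two laws. Since $|h_0|\le C$,
\begin{align*}
-\mathsf h(\tilde f)&\le C\zeta+\int\tilde f\,(\Psi+\Lambda)-\Lambda\\
&\le C\zeta+(1+C\zeta)\big(\E\Psi(X)+\Lambda\big)-\Lambda\le-h_0+C\zeta\log(1/\zeta)+o(1).
\end{align*}
Let $f$ be the corresponding density in the original coordinates. Then $\mathsf h(f)=\mathsf h(\tilde f)-\frac K2\log\eps+\frac12\log\det\Sig_s$, and $\prod_k\beta_k=\det\Sig_s/\det\bB_s$. Choosing first $\zeta$ and then $\eps_0$ small proves the lemma.\hfill$\blacksquare$

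\section{Proofs of Lemmas~\ref{lem:grid} and~\ref{lem:matched}}
\label{app:ach}
\subsection{A one-slot drift inequality}
Let $\Phi(x)=\int_x^\infty b$. This function is convex and nonnegative, and it vanishes for $x\ge\alpha^{-1/2}$. We have $b\le b_0$. Since $q_0\ge2\bar r$, we also have $b(x)\ge b_0/2$ for $x\le\bar r$ once $\alpha$ is small.

Within distance $\bar r$ of $x$, we have $|b'|\le4\kappa/(x+q_0)^2$. Moreover $\kappa/(x+q_0)\le b(x)+\kappa\sqrt\alpha$. Thus, for $x,x'\ge0$ with $|x'-x|\le\bar r$,
\[
\Phi(x')\le\Phi(x)-b(x)(x'-x)+\varrho(x),\qquad
\varrho(x)=4\bar r^2\Big(\frac{b(x)^2}\kappa+\kappa\alpha\Big)\mathbf 1\{x<\alpha^{-1/2}+\bar r\}.
\]

Consider $L(q)=L_0(q)+\sum_k\Phi(q_k)$, where
\begin{equation}\label{eq:smooth}
L_0(q+z)\le L_0(q)+\nabla L_0(q)^Tz+\tfrac12z^T\bS z,\qquad0\preceq\bS\preceq C\alpha\bI .
\end{equation}
Suppose that the price at backlog $q$ is $\mu=s+\xi$ with $\xi=\nabla L(q)$, and that $\xi_k\le-1$ whenever $q_k\le\bar r$. Then $\E[\xi^TY]=-m_s(\mu)$. Also $\xi^TU\le-\|U\|_1$, because $U_k>0$ forces $q_k<\bar r$. The quadratic terms containing $U$ are at most $C\alpha\|U\|_1$. For small $\alpha$ we conclude, conditionally on the current state, that
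\begin{equation}\label{eq:drift}
\E L(Q')-L(q)\le-m_s(\mu)-\tfrac12\E\|U\|_1+\tfrac12\E[Y^T\bS Y]+\sum_k\varrho(q_k).
\end{equation}

\subsection{The grid pool}
By \eqref{eq:param}, $\alpha\le16\bar s/D$ and $\alpha D^2\ge16C_1$. In particular $\alpha^{-1/2}\le D/4$. Write $b_k=b(q_k)$. If $b_k>0$, then $y_k\le-4\ell-b_k$. Hence
\begin{equation}\label{eq:bz}
b_k\operatorname{sign}(y_k)\le0,\qquad b_k^2\le b_0z_k|y_k| .
\end{equation}
We use the joint Lyapunov function
\[
L(q,\hat s)=\frac1{2\alpha}\sum_k\Big[\big(\hat s_k-s_k+\alpha(q_k-D/2)\big)^2+(\hat s_k-s_k)^2\Big]+\sum_k\Phi(q_k).
\]
Its gradient in $q$ is $\xi=\hat s-s+y(q)=\mu-s$. For $q_k\le\bar r$ we have $\xi_k\le\bar s-b_0/2=-1$. Thus \eqref{eq:drift} applies to the change of $q$, with $\bS=\alpha\bI$.

Suppose $z_k>0$, so that $|y_k|\ge2\ell$, and let $\sigma=\operatorname{sign}(y_k)$. At fixed $q$, moving $\hat s_k$ by $\sigma\ell$ changes $L$ by
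\[
\frac\ell\alpha\big(2\sigma\xi_k+\sigma b_k-|y_k|+\ell\big)\le\frac\ell\alpha\big(2|\xi_k|-|y_k|/2\big).
\]
The expected change due to coordinate $k$ is therefore at most
\begin{equation}\label{eq:jump}
\vartheta z_k\big(2|\xi_k|-|y_k|/2\big).
\end{equation}
If the move is blocked by the edge of the grid, or if the offset is fixed as in the second claim of the lemma, then $\sigma(\hat s_k-s_k)\ge-\ell/2$. In that case $|\xi_k|\ge|y_k|/2$, so \eqref{eq:jump} is nonnegative and remains an upper bound. Changing $q$ and $\hat s$ simultaneously adds the cross term $(Q'-q)^T(\hat s'-\hat s)$, whose mean is at most $C\alpha$.

Considering $|\xi_k|\le1$ and $|\xi_k|>1$ separately gives $2z_k|\xi_k|\le z_k|y_k|/4+4\omega(\xi)$. By Lemma~\ref{lem:dual}.1, we can choose $\vartheta\le1$ so that $4K\vartheta\,\omega(\xi)\le m_s(\mu)/2$. Then choose $\kappa$ so large that $4\bar r^2b_0/\kappa\le\vartheta/8$. Combining \eqref{eq:drift}--\eqref{eq:jump}, the expected increment of $L$ is at most
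\[
-\tfrac12m_s(\mu)-\tfrac12\E\|U\|_1-\frac\vartheta8\sum_kz_k|y_k|+C\alpha .
\]
Since $L\ge0$, summing over time gives
\[
\overline{m_s(\mu)+\|U\|_1+\textstyle\sum_kz_k|y_k|}\le C\alpha,
\]
with $C$ independent of $C_1$. The power bound follows from \eqref{eq:identity} and Lemma~\ref{lem:dual}.1.

For the backlog, note that $|x|\le\sqrt\alpha+\omega(x)/\sqrt\alpha$ when $\alpha\le1$. Hence
\[
\alpha(q_k-D/2)\le2\ell+\sqrt\alpha+z_k|y_k|/\sqrt\alpha .
\]
It follows that $\overline{Q_k}\le5D/8+C/\sqrt\alpha\le5D/8+CD/\sqrt{C_1}$. This is at most $D$ for large $C_1$. Finally, choose $D_0\ge\max\{C_1,16,2\bar r\}$ large enough that $\alpha$ is as small as required.\hfill$\blacksquare$

\subsection{The matched rules}
Let $x=q-q^*$, and let $\mathcal C$ be the ball of radius $2$ centered at $-\bS q^*$. It contains the unit ball and lies in the ball of radius $3$. Define
\[
L_0(q)=\max_{v\in\mathcal C}\{v^Tx-\tfrac12v^T\bS^{-1}v\},\qquad L=L_0+\sum_k\Phi(q_k).
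\]
As the conjugate of a strongly convex function, $L_0$ is convex and satisfies \eqref{eq:smooth}. Its gradient is the maximizer $v$. Translating the maximization in \eqref{eq:matched} by $\bS q^*$ shows that $\mu=s+\xi$ with $\xi=v-b(q)=\nabla L(q)$. For $q_k\le\bar r$ we have $\xi_k\le3-4=-1$, so \eqref{eq:drift} applies.

Restricting the maximum to the unit ball gives $L_0\ge\frac12|x|\min\{\alpha|x|,1\}$. Since $L_0\ge0$, the maximizer satisfies $v^Tx\ge\frac12v^T\bS^{-1}v$, whence $|v|\le C\min\{\alpha|x|,1\}$. Eventually $q_k^*\ge\alpha^{-1/2}$ for all $k$, so $L(q^*)=0$. Convexity then gives
\begin{equation}\label{eq:coercive}
|\xi|\,|x|\ge L(q)\ge\tfrac12|x|\min\{\alpha|x|,1\}.
\end{equation}
Thus $|v|\le C|\xi|$ and $|b(q)|\le C|\xi|$. As $\xi$ is bounded, $m_s(\mu)\ge c|\xi|^2$. These constants do not depend on $\kappa$. For large $\kappa$, \eqref{eq:drift} therefore yields
\[
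\E L(Q')-L(q)\le-c|\xi|^2+C\alpha .
\]
Convexity and the expansions leading to \eqref{eq:drift} also give $|L(Q')-L(q)|\le C(|\xi|+\alpha)$.

We next use an exponential Lyapunov function, as in \cite{hajek}. For a small constant $\theta_1>0$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
\[
\E e^{\theta_1L(Q')}-e^{\theta_1L(q)}\le e^{\theta_1L(q)}\big(-c|\xi|^2+C\alpha\big).
\]
On any set $\{|\xi|^2\le C\alpha\}$, \eqref{eq:coercive} gives $|x|\le C/\sqrt\alpha$ and $L\le C$. The right side above is thus at most $-ce^{\theta_1L}(|\xi|^2+\alpha)+C\alpha$ everywhere. Summing over time,
\begin{equation}\label{eq:exp}
\overline{e^{\theta_1L}(|\xi|^2+\alpha)}\le C\alpha .
\end{equation}
Together with \eqref{eq:coercive}, this proves the second claim of the lemma.

Fix $\Lambda>0$. Each of $m_s(\mu)$, $V_s(a_\mu)$, $\|U\|_1$, $Y^T\bS Y$ and $\varrho(q_k)$ is at most $C(|\xi|^2+\alpha)$. For $U$ this holds because $U\neq0$ forces $|\xi|\ge1$. By \eqref{eq:exp}, the states with $L>\Lambda$ contribute at most $C\alpha e^{-\theta_1\Lambda}$ to their time averages.

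On $\{L\le\Lambda\}$ we eventually have $|x|\le\sqrt{2\Lambda/\alpha}$, and hence $q_k\ge\alpha^{-1/2}+\bar r$ for all $k$. There $U$, $b$ and $\varrho$ vanish, and $|\xi|\le C\sqrt{\Lambda\alpha}\to0$. Lemma~\ref{lem:dual} gives $V_s(a_\mu)=(\frac12+o(1))m_s(\mu)$ and $\E[YY^T]=\Sig_s+o(1)$ on this set.

Summing \eqref{eq:drift} now yields $\overline{m_s(\mu)}\le\frac12\tr(\bS\Sig_s)+o(\alpha)+C\alpha e^{-\theta_1\Lambda}$. By \eqref{eq:identity},
\[
\overline P-P^*(s)\le\tfrac14\tr(\bS\Sig_s)+o(\alpha)+C\alpha e^{-\theta_1\Lambda}.
\]
Letting $\Lambda\to\infty$ proves the first claim.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{neelybook} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{berry} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.
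\bibitem{neely07} M. J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.
\bibitem{huangneely} L. Huang and M. J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~4, 2011. arXiv:0904.3795.
\bibitem{fernandez} F. Fern\'andez and M. Veloso, ``Probabilistic policy reuse in a reinforcement learning agent,'' in \emph{Proc. AAMAS}, 2006.
\bibitem{zaki} M. Zaki, A. Mohan, A. Gopalan, and S. Mannor, ``Actor-critic based improper reinforcement learning,'' in \emph{Proc. ICML}, 2022. arXiv:2207.09090.
\bibitem{fused} A. Liu, Z. Zhou, and K. Wang, ``Fused constrained policy reuse optimization for wireless resource allocation,'' arXiv:2607.09498, 2026.
\bibitem{huanglearn} L. Huang, X. Liu, and X. Hao, ``The power of online learning in stochastic network optimization,'' in \emph{Proc. ACM SIGMETRICS}, 2014.
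\bibitem{gamarnik} D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, ``Delay, memory, and messaging tradeoffs in distributed service systems,'' \emph{Stochastic Systems}, vol.~8, no.~1, 2018.
\bibitem{xuzhong} K. Xu and Y. Zhong, ``Information and memory in dynamic resource allocation,'' \emph{Oper. Res.}, vol.~68, no.~6, 2020.
\bibitem{leighton} F. T. Leighton and R. L. Rivest, ``Estimating a probability using finite memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~6, 1986.
\bibitem{arun} V. Arun, M. Alizadeh, and H. Balakrishnan, ``Starvation in end-to-end congestion control,'' in \emph{Proc. ACM SIGCOMM}, 2022.
\bibitem{bogachev} V. I. Bogachev and M. R\"ockner, ``Regularity of invariant measures on finite and infinite dimensional spaces and applications,'' \emph{J. Funct. Anal.}, vol.~133, no.~1, 1995.
\bibitem{lieb} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.
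\bibitem{hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, no.~3, 1982.
\end{thebibliography}
\end{document}
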